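# The Algebraic Complexity of Projection Maintenance

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Lee and Song solve linear programs by maintaining the matrix $\sqrt W A^\top(AWA^\top)^{-1}A\sqrt W$ while the logarithms of the $n$ weights move by at most $1$ in $\ell_2$ per step. Up to $n^{o(1)}$ factors, their amortized cost per step is
$$n^{\omega-1/2}+n^{2-\alpha/2},$$
where $\omega$ and $\alpha$ are the matrix multiplication exponent and its dual. We prove lower bounds for data structures that, like theirs, compute exactly over the reals and initialize in $n^{\omega+o(1)}$ time.

- If $\omega>2$ and the matrix must be available on request in $n^{2+o(1)}$ time, both terms are necessary.
- If only products with sparse vectors are requested, at their query time, the first term remains necessary. Here we assume that the approximate weights are past values of the true weights.
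- They state the same update bound for random changes with bounded mean and variance. In the setting of the first item, no data structure achieves this. We determine the correct exponent, and we recover theirs when the noise has small increments, as it does in their linear programming algorithm.

## 1 Introduction

A short step interior point method applies a slowly changing projection about $\sqrt n$ times per bit of accuracy. Cohen, Lee and Song [CLS21] isolated this task as a data structure problem. Their solution gives a linear programming algorithm whose cost per bit is, up to $n^{o(1)}$ factors,
$$n^\omega+n^{2.5-\alpha/2}+n^{2+1/6}.$$
The first two terms pay for updating the projection. The third comes from balancing updates against queries. Later implementations removed the randomness [Bra20] and lowered the third exponent to $2+1/18$ [JSWZ21], but kept the first two terms. Jiang, Kyng and Zöcklein [JKZ26] recently reached $n^{\omega+o(1)}$ by abandoning short steps.

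This leaves the question of whether the data structure itself can be improved. The usual reduction from matrix multiplication to inversion does not answer it. The matrix $A$ never changes, and initialization already has enough time to multiply any two matrices encoded in $A$. An update supplies only $n$ numbers, and the data structure may perturb every one of them.

We show that exact data structures with this initialization time must nevertheless keep paying for matrix multiplication. If $\omega>2$, the tradeoff in [CLS21] between update time and the time to output the projection is optimal for deterministic weight sequences. The result holds for the true values of the exponents. For example, the current bounds $\omega\le 9/4$ [Ope26] and $\alpha\ge1/2$ (see [ANV27]) give update time $n^{7/4+o(1)}$ with output time $n^{2+o(1)}$. A polynomially faster update in our model would improve both bounds.

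The same argument exposes an error. Theorems 5.1 and B.1 of [CLS21] also claim the update bound for random weight sequences satisfying two moment conditions. We show that their algorithm does not have this guarantee, and that no algorithm in our model satisfies Theorem B.1 unless $\omega=2$. We then prove a corrected statement that preserves the exponent of their linear programming theorem.

### 1.1 Related Work

Lazy inverse maintenance was developed for linear programming by Vaidya [Vai89], among others. The interface studied here is that of [CLS21], and variants appear in [LSZ19, Bra20, JSWZ21].

Frandsen, Hansen and Miltersen [FHM01] proved unconditional linear lower bounds for dynamic matrix problems under entry updates. Van den Brand, Nanongkai and Saranurak [BNS19] obtained superlinear bounds for dynamic inversion from their hinted matrix-vector conjectures. Some of those conjectures have since been refuted in substantial parameter ranges [AV26, ANV27]. Jiang, Peng and Weinstein [JPW23] proved hardness of applying a fixed projection to dense vectors, assuming the online matrix-vector conjecture. These conditional bounds allow any polynomial preprocessing time. We allow $n^{\omega+o(1)}$ and use no conjecture about data structures.

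Our proofs use Strassen's idea of extracting a bilinear algorithm from a Taylor expansion [Str73] and Schönhage's asymptotic sum inequality [Sch81]. An essential ingredient is the separation lemma from the recent proof of $\omega\le9/4$ [Ope26, Proposition "Finite separation"]. Our use of Borel-fixed subspaces follows Landsberg and Michałek [LM17]. The corrected upper bound uses a multiscale schedule in the spirit of [LV21].

## 2 Results and Techniques

Fix a constant $\epsilon_{\rm mp}\in(0,1/4)$. For a full rank $A\in\mathbb R^{d\times n}$ with $d\le n$ and a positive vector $v$, write
$$P(v)=\sqrt V A^\top(AVA^\top)^{-1}A\sqrt V,\qquad V=\operatorname{diag}(v).$$
After initialization with $A$ and $w^{(0)}$, we consider the following operations from [CLS21, Theorems 5.1 and B.1].

- $\mathrm{Update}(w)$ returns a vector $\tilde v$ with $(1-\epsilon_{\rm mp})\tilde v\le w\le(1+\epsilon_{\rm mp})\tilde v$.
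- $\mathrm{Output}()$ returns $P(\tilde v)$ for the latest $\tilde v$.
- $\mathrm{Query}(h)$ returns $P(\tilde v)h$ for the latest $\tilde v$.

Let $\Delta^{(t)}=\ln w^{(t)}-\ln w^{(t-1)}$. A deterministic sequence is *stable* if $\|\Delta^{(t)}\|_2\le1$ for all $t$. A random sequence is *noisy* if, conditional on the past,
$$\|\mathbf E[\Delta^{(t)}]\|_2\le1\qquad\text{and}\qquad\sum_i\mathbf{Var}[\Delta^{(t)}_i]^2\le1 .$$
This is the hypothesis of [CLS21] with $C_1=C_2=1$.

A data structure has *update time* $U$ if, for every $T$, initialization and the first $T$ updates together take expected time at most $n^{\omega+o(1)}+TU$. Times for Output and Query are worst case and are counted separately. The *optimal update exponent* is the infimum of the $u$ for which $U=O(n^u)$ is possible. All results use this initialization budget and the exact arithmetic model of Section 3.

Let $\omega(b)$ be the exponent of multiplying an $n\times n^b$ matrix by an $n^b\times n$ matrix, and put
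$$u(a)=\max\{\omega-1/2,\ \omega(a)-a/2\}.$$

**Theorem 2.1 (Main result).** *Suppose $\omega>2$ and fix $a\in[\alpha,1)$. For data structures with Output time $n^{\omega(a)+o(1)}$, the optimal update exponent on stable sequences is $u(a)$. In particular, for Output time $n^{2+o(1)}$ it is*
$$\max\{\omega-1/2,\ 2-\alpha/2\}.$$

The condition $\omega>2$ is needed, since otherwise Output can recompute the projection from scratch. The lower bound places no restriction on how $\tilde v$ is chosen. The upper bound is the deterministic case of [CLS21, Theorem B.1].

**Theorem 2.2 (Noisy sequences).** *Suppose $\omega>2$, fix $a\in[\alpha,1)$, and let $a'=\max\{a,1/2\}$. For data structures with Output time $n^{\omega(a)+o(1)}$, the optimal update exponent on noisy sequences is*
$$\omega(a')-a'+1/2 .$$
*This is strictly larger than $u(a)$.*

Theorem B.1 of [CLS21], with $k^*=n^a$, claims exponent $u(a)$ for this problem.

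The stochastic central path method calls only Update and Query, so it could use a projection that is stored implicitly. Call a data structure *lazy* if each returned $\tilde v_i$ equals the current or some earlier value of $w_i$. The data structure of [CLS21] is lazy.

**Theorem 2.3 (Sparse queries).** *Fix $\sigma\in[0,1)$ and $0\le\gamma<(1-\sigma)(3-\omega)/3$. Suppose a lazy data structure answers $\mathrm{Query}(h)$ in time $n^{1+\sigma+\gamma+o(1)}$ whenever $\|h\|_0\le n^\sigma$. Then its update time on stable sequences is at least*
$$n^{\omega-1/2-\gamma\omega/(3-\omega)-o(1)}.$$

Take $\gamma=0$ and $\sigma=a<1$. The query time $n\|h\|_0+n^{1+a+o(1)}$ of [CLS21] then forces a lazy data structure to have update time $n^{\omega-1/2-o(1)}$. This includes the case $\omega=2$.

**Theorem 2.4 (Small increments).** *For every $a\in(0,1)$ and $\eta>0$ there are a constant $\zeta>0$ and a deterministic lazy data structure with the following guarantees. Output takes time $n^{\omega(a)+o(1)}$, and Query takes time $O(n\|h\|_0+n^{1+a})+n^{a\omega+o(1)}$. The update time is $O(n^{u(a)+\eta})$ on noisy sequences that always satisfy $\|\Delta^{(t)}-\mathbf E[\Delta^{(t)}]\|_\infty\le\zeta$, where the expectation is conditional on the past.*

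The stochastic central path generates noisy sequences with $\|\Delta^{(t)}\|_\infty=O(1/\log n)$ [CLS21, Lemmas 4.3 and 4.15]. Theorem 2.4 can therefore replace their Theorem 5.1 without changing the exponent for linear programming.

Our lower bounds concern the data structure problem and do not give a lower bound for linear programming. We leave open whether the term $n^{2-\alpha/2}$ is necessary when only Query is supported.

### 2.1 Many Products from One Matrix

Split the weights into $k$ groups of about $r=n/k$ coordinates. A stable sequence can increase one group by a polynomial factor in about $\sqrt r$ steps. The second derivative of the projection with respect to $A$ then contains an $n\times r$ by $r\times n$ matrix product. Different groups give independent products.

For $r=n^b$ with $b<1$, these products together cost $n^{1-b+\omega(b)}$. This is polynomially more than $n^\omega$, so initialization cannot pay for them. Each group must therefore cost $n^{\omega(b)}$ on average, spread over $n^{b/2}$ steps. Letting $b\to1$ and $b\to\alpha$ gives the two terms of Theorem 2.1.

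The main difficulty is the choice of $\tilde v$. The data structure may perturb all the weights, depending on $A$, and thereby mix the $k$ products. We use the separation lemma to make them independent again.

### 2.2 Why Variance Is Not Enough

Let $n$ be a square. In each step, choose a uniformly random set of $\sqrt n$ weights and multiply each by $e^{\pm1}$ with a random sign. Every $\Delta_i$ has mean $0$ and variance $n^{-1/2}$, so the sequence is noisy.

Run Algorithm 3 of [CLS21] with $a=0.3$. After any update, fewer than $n^a$ coordinates have logarithmic error at least $\epsilon_{\rm mp}/2$. The next step creates at least $\sqrt n-n^a\ge n^a$ such coordinates when $n$ is large. The algorithm therefore rewrites its $n\times n$ matrix in every step. It spends $\Omega(n^2)$ time per step, whereas their Theorem 5.1 claims $n^{\omega-1/2+o(1)}+n^{1.85+o(1)}$.

The error is in their Lemma 5.7. The coefficients $g_{\pi^{-1}(i)}$ are moved outside an expectation so that the linear noise term vanishes. However, $\pi$ sorts the coordinates after the noise is added, so these coefficients depend on the noise.

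## 3 Notations

**Model.** In one step, a program may do one of the following:

- load a real constant;
- apply one of $+,-,\times,/,\sqrt{\cdot},\ln,\exp$ to stored values;
- test the sign of a stored value, or toss a coin;
- output a stored value.

Inputs are placed in memory for free. The next instruction may depend arbitrarily on the dimensions, the operations called, the supports of the query vectors, and the outcomes of earlier tests and coin tosses. Answers must always be correct.

**Tensors.** We identify bilinear maps with trilinear forms and extend scalars to $\mathbb C$. The tensor $\langle n_1,n_2,n_3\rangle$ multiplies an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix. We write $p\odot\mathcal T$ for the direct sum of $p$ copies of $\mathcal T$.

A *product* is a linear form in $X$ times a linear form in $Y$. The rank of a bilinear map is the least number of products whose span contains all its coordinates. The border rank $\underline R(\mathcal T)$ is the least $\rho$ such that $\mathcal T$ is a limit of tensors of rank at most $\rho$.

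A *restriction* applies a linear substitution to each of the three groups of variables. We write $\mathcal T\trianglerighteq\mathcal T'$ if $\mathcal T'$ is a limit of restrictions of $\mathcal T$. This relation is transitive, respects direct sums and tensor products, and implies $\underline R(\mathcal T)\ge\underline R(\mathcal T')$.

The *deficiency* of a subspace is its codimension divided by the ambient dimension.

**Fact 3.1 ([Sch81, LR83]).** *The function $\omega(b)$ is continuous, convex and nondecreasing on $[0,1]$, and $\omega(b)\ge(2+b)\omega/3$. Moreover, for $1\le r\le N$ and $N\ge2$,*
$$\underline R(p\odot\langle N,r,N\rangle)\ge pN^{\omega(\log_N r)},\qquad \underline R(p\odot\langle n_1,n_2,n_3\rangle)\ge p(n_1n_2n_3)^{\omega/3}.$$

The dual exponent $\alpha>0$ is the largest $b$ with $\omega(b)=2$. By convexity, $\omega(b)$ is strictly increasing on $[\alpha,1]$. Since $\omega<3$, we also have
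$$1-b+\omega(b)\ge\omega+(1-b)(1-\omega/3)>\omega\qquad\text{for } b<1. \tag{1}$$

**The hard matrices.** For large $n$, let $N$ be the power of two with $258N\le n<516N$. Put $d=2N$ and $L=256N$. Both lower bounds use
$$A(B)=[\,I_d\ \ B\ \ 0\,]\in\mathbb R^{d\times n},\qquad B\in\mathbb R^{d\times L}.$$
Write $I_d=[J_1\ J_2]$ with $J_1,J_2\in\mathbb R^{d\times N}$. Given a power of two $k\le L$, we split the columns of $B$, and their weights, into $k$ *groups* of size $r=L/k$.

## 4 Lower Bound for Maintaining the Matrix

### 4.1 Proof Outline

We first find an open set of inputs on which the data structure follows a single branch. Its second derivatives there have rank at most twice its running time. We then raise the groups one at a time, remove the dependence of $\tilde v$ on $B$, and let $B$ tend to zero. Finally, we turn the limiting tensor into a direct sum of matrix products.

### 4.2 Differentiating a computation

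A *transcript* is the finite record of the calls, random choices and test outcomes in an experiment. It determines the instructions executed. Each of our experiments has countably many transcripts.

**Lemma 4.1.** *Let the real inputs of an experiment range over a nonempty open set, and let $\mathcal A$ be a set of transcripts. Suppose every input can produce a transcript in $\mathcal A$. Then there is a ball of inputs that can all produce the same transcript in $\mathcal A$. On this ball, each computed value has the form $\phi(z)$, where $z$ consists of at most two earlier values and $\phi$ is analytic at the arguments that occur.*

*Proof.* By countability, some transcript in $\mathcal A$ is produced by a set $E$ of positive outer measure. We follow its instructions while maintaining a ball that meets $E$ in positive outer measure and on which all values so far are analytic.

Suppose the next instruction tests $f$, divides by $f$, or takes its root or logarithm. If $f$ vanishes identically, the instruction is a test with a fixed outcome, or a square root that we replace by the constant $0$. Otherwise the zero set of $f$ has measure zero. Hence $f$ has a fixed nonzero sign on some smaller ball that still meets $E$ in positive outer measure. The other instructions preserve analyticity. ∎

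Fix a point in the ball. Let $X$ and $Y$ linearly parametrize directions in the input space. Subscripts $X$, $Y$, $\delta$ denote directional derivatives at the fixed point.

**Lemma 4.2.** *If the computation has at most $s$ steps, the bilinear forms $c_{XY}$ of all stored values $c$ lie in the span of $2s$ products. Suppose also that a fixed direction $\delta$ changes only inputs that are not used before the last $s'$ steps. Then $6s'$ further products suffice to span all the forms $c_{XY\delta}$.*

*Proof.* These forms vanish for inputs. For $c=\phi(z)$, the chain rule gives $c_{XY}=\phi'[z_{XY}]+\phi''[z_X,z_Y]$ and
$$c_{XY\delta}=\phi'[z_{XY\delta}]+\phi''[z_{XY},z_\delta]+\phi''[z_{X\delta},z_Y]+\phi''[z_X,z_{Y\delta}]+\phi'''[z_X,z_Y,z_\delta]. \tag{2}$$
Terms containing $z_{XY}$ or $z_{XY\delta}$ are linear combinations of earlier forms. Every other term is a sum of at most two products, because $z$ has at most two coordinates. Values computed before the last $s'$ steps have $c_{XY\delta}=0$. ∎

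### 4.3 The hard sequences

Assume that Output takes time $n^{\omega(a)+o(1)}$, where $\alpha\le a<1$. Fix $b\in(a,1)$ and take $k=\Theta(n^{1-b})$. All weights start at $1$. To *raise* a group is to multiply its weights by $\Gamma=8k$. We call Output after each completed raise.

**Stable schedule.** Raise the groups in order, each in $\lceil\sqrt r\ln\Gamma\rceil$ equal multiplicative steps. The sequence is stable, and its length $T$ satisfies
$$T/k=n^{b/2+o(1)}. \tag{3}$$

**Noisy schedule.** Suppose $b>1/2$ and put $\beta=1/(\sqrt n\ln^2\Gamma)$. In each step, at most one group is raised, all at once. Each group not yet raised is chosen with probability $\beta$. This is possible because $k\beta\le1$.

Conditional on the past, each $\Delta_i$ has mean in $[0,\beta\ln\Gamma]$ and variance at most $\beta\ln^2\Gamma$. Both are at most $n^{-1/2}$, so the sequence is noisy. After $T=\lceil\ln(4k)/\beta\rceil$ steps, all groups have been raised with probability at least $3/4$. Here
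$$T/k=n^{b-1/2+o(1)}. \tag{4}$$

Define $\mathcal G(B,v)=(A(B)VA(B)^\top)^{-1}$. The upper left $d\times d$ block of $P(\tilde v)$ is $\mathcal G(B,\tilde v)$, scaled on both sides by square roots of weights. After each Output we undo this scaling in $O(n^2)$ steps. Under either schedule, the experiment has expected cost at most
$$\mathcal C=n^{\omega+o(1)}+TU+kn^{\omega(a)+o(1)}, \tag{5}$$
and we may assume $\mathcal C\ge kn^2$.

### 4.4 Extracting the matrix products

**Lemma 4.3.** *After renumbering the groups, there are diagonal matrices $V_1,\dots,V_k\in\mathbb R^{L\times L}$ with the following properties.*

1. *The entries of $V_i$ lie in $[\Gamma/2,2\Gamma]$ on groups $1,\dots,i$ and in $[1/2,2]$ on the other groups.*
2. *The map $\mathcal T(X,Y)=(XV_iY)_{i\le k}$ on $\mathbb R^{N\times L}\times\mathbb R^{L\times N}$ has border rank at most $11\mathcal C$.*

*Proof.* For every $B$, with probability at least $1/2$, all groups are raised and the cost is at most $4\mathcal C$. Apply Lemma 4.1 to these transcripts on the set $\|B\|<\varepsilon$, and pick a point $B_\varepsilon$ in the resulting ball. We differentiate in the directions $J_1X$ and $J_2Y^\top$.

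At each Output, both $\tilde v$ and $G=\mathcal G(B,\tilde v)$ are stored. By Lemma 4.2, all the forms $G_{XY}$ and $\tilde v_{XY}$ lie in the span of $8\mathcal C$ products. The chain rule gives
$$\mathcal G_{BB}[X,Y]=G_{XY}-\mathcal G_v[\tilde v_{XY}]-\mathcal G_{Bv}[X,\tilde v_Y]-\mathcal G_{Bv}[Y,\tilde v_X]-\mathcal G_{vv}[\tilde v_X,\tilde v_Y].$$
The last term needs at most $n^2$ products.

For the mixed terms, note that $\partial\mathcal G/\partial v_l=-z_lz_l^\top$, where $z_l$ is column $l$ of $\mathcal GA$. Let $z'_l$ be its derivative in direction $X$ with $v$ held fixed. Then
$$\mathcal G_{Bv}[X,\tilde v_Y]=-\sum_l(\tilde v_l)_Y\,\big(z'_lz_l^\top+z_l(z'_l)^\top\big).$$
Each $z_l$ is a constant and each $z'_l$ is linear in $X$, so this needs at most $dn\le n^2$ products. The same holds with $X$ and $Y$ exchanged. Thus the $k$ maps $\mathcal G_{BB}[X,Y]$ together have rank at most $8\mathcal C+3kn^2\le11\mathcal C$.

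These maps depend continuously on $B_\varepsilon$ and on the values of the $k$ returned vectors. Each returned weight is within a factor $2$ of the true weight. Let $\varepsilon\to0$ along a sequence on which the order of the raises is fixed and the returned vectors converge. The limit has border rank at most $11\mathcal C$.

At $B=0$, the matrix $H=A\tilde VA^\top$ is diagonal and its first derivative in $B$ vanishes. Let $V_i$ hold the limiting weights of the columns of $B$ at Output $i$. Then
$$\mathcal G_{BB}[X,Y]=-H^{-1}\big(J_1XV_iYJ_2^\top+J_2Y^\top V_iX^\top J_1^\top\big)H^{-1}.$$
Its upper right block is $XV_iY$ up to invertible scalings of rows and columns. ∎

**Lemma 4.4.** *We have $\mathcal C\ge kn^{\omega(b)-o(1)}$.*

*Proof.* Index the columns of $X$ and the rows of $Y$ by a group $j\le k$ and a position $e\le r$ within the group. Then $\mathcal T=\sum_{e\le r}\mathcal T_e$, where
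$$\mathcal T_e(X,Y)=\Big(\sum_{j\le k}C^e_{ij}\,x_{je}\,y_{je}^\top\Big)_{i\le k}$$
and $C^e_{ij}$ is the entry of $V_i$ at $(j,e)$. By Lemma A.1, each $C^e$ has rank at least $k'=\lceil k/\log_2(8k)\rceil$. Keep $k'$ independent columns of $C^e$ and apply a left inverse to the outputs. This restricts $\mathcal T_e$ to $k'\odot\langle N,1,N\rangle$.

The left inverse depends on $e$, while all the $\mathcal T_e$ share one output space. Their input variables are disjoint, however, so Lemma A.2 applies with the output as the shared group:
$$5r\odot\mathcal T\ \trianglerighteq\ \bigoplus_{e\le r}\mathcal T_e\otimes\langle1,r,1\rangle\ \trianglerighteq\ rk'\odot\langle N,r,N\rangle .$$
Fact 3.1 gives $55r\,\mathcal C\ge rk'N^{\omega(\log_Nr)}$. The claim follows because $\log_Nr\to b$. ∎

### 4.5 Main result

*Proof of the lower bounds in Theorems 2.1 and 2.2.* Compare Lemma 4.4 with (5). The first term of (5) is polynomially smaller than $kn^{\omega(b)}$ by (1). So is the third, because $\omega(b)>\omega(a)$. Hence
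$$U\ge (k/T)\,n^{\omega(b)-o(1)}.$$

For stable sequences, (3) gives exponent at least $\omega(b)-b/2$ for every $b\in(a,1)$. Letting $b$ tend to either endpoint gives $u(a)$.

For noisy sequences, (4) gives exponent at least $\omega(b)-b+1/2$ for every $b\in(a',1)$. Let $b\to a'$.

Finally, $\omega(a')-a'+1/2$ exceeds $\omega-1/2$ by (1). It exceeds $\omega(a)-a/2$ because $a'-1/2<a/2$. ∎

## 5 Lower Bound for Sparse Queries

This section proves Theorem 2.3.

### 5.1 Proof Outline

Recovering the matrix one column at a time would cost too much. Instead, we use the fact that a query reads few stored values, and that these values determine a whole block of columns. Differentiating gives the desired matrix products plus error terms that depend on few linear forms.

We remove the errors in two stages. First we eliminate the interactions between different query blocks. The separation lemma then gives each block its own copy of $X$, and we eliminate the remaining errors one block at a time.

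### 5.2 The experiment

The assumption on $\gamma$ lets us fix $\kappa$ with
$$\frac{\gamma\omega}{3-\omega}<\kappa<1-\sigma-\gamma. \tag{6}$$
Take $k=\Theta(n^\kappa)$, and let $m$ be the largest power of two that is at most $n^\sigma$. Split the coordinates $N+1,\dots,2N$ into $g=N/m$ *blocks* of size $m$.

Choose $q=n^{1+\sigma+\gamma+o(1)}$ to be at least $Lm$ and at least twice the query time. Put $p=\lfloor N^2/q\rfloor$. For large $n$,
$$k\le p\le g/256,\qquad pq\le NL/256,\qquad pm=n^{1-\gamma+o(1)}. \tag{7}$$

The weights outside $B$ remain $1$. The weights of $B$ start at $1$, and for $t\ge1$ they are independent real inputs subject to
$$\Big|\ln w_i^{(t)}-\frac t{2\sqrt n}\Big|<\frac1{4\sqrt n}.$$
Every such sequence is stable. We run $k$ *epochs* of $\lceil2\sqrt n\rceil$ updates each, at expected total cost at most
$$\mathcal C=n^{\omega+o(1)}+k\lceil2\sqrt n\rceil U. \tag{8}$$

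Every input has a run of cost at most $\mathcal C$. Some epoch of that run costs at most $\mathcal C/k$, and we stop at its end. For each block $S$, we then run Query on a separate copy of the state, with an input vector $h_S$ supported on $S$.

Apply Lemma 4.1 to this experiment. Its inputs are $B$, the weights, and the vectors $h_S$. Fix a point in the resulting ball.

By laziness, $\prod_s(\tilde v_i-w_i^{(s)})$ vanishes on the ball. The factors are analytic, so $\tilde v_i=w_i^{(s_i)}$ identically for some $s_i$. Outside $B$ this gives $\tilde v_i=1$. For a column of $B$, the time $s_i$ lies in the last epoch, since all earlier weights are too small by a factor of at least $e^{1/2}$.

From now on, $\tilde V$ holds the returned weights of the columns of $B$, and $D_j$ is the diagonal indicator matrix of group $j$. Let $\delta_j$ be the direction that increases $w_i^{(s_i)}$ at unit rate for all $i$ in group $j$. It changes only inputs of the last epoch, and $\tilde V_{\delta_j}=D_j$. Put
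$$H=I+B\tilde VB^\top,\qquad F=J_1^\top H^{-1}J_2 .$$

Write $F_S$ for the $m$ columns of $F$ corresponding to $S$. The first $N$ coordinates of the answer to query $S$ are $F_Sh_S$. This query reads a list $c^S$ of at most $q$ previously stored values, and its answer is locally an analytic function of $c^S$ and $h_S$. Differentiating in $h_S$ shows that, near our point,
$$F_S=\Psi_S(c^S) \tag{9}$$
for some analytic function $\Psi_S$.

### 5.3 Matrix products with error terms

Let $\mathcal X_0\subseteq\mathbb R^{N\times L}$ consist of the matrices whose rows lie in $\ker(B\tilde V)$. Let $\mathcal Y_0\subseteq\mathbb R^{L\times N}$ consist of those whose columns lie in this kernel. Both have deficiency at most $d/L=1/128$.

For $X\in\mathcal X_0$ and $Y\in\mathcal Y_0$, we move $B$ in the directions $HJ_1X$ and $HJ_2Y^\top$. All coefficients are evaluated at our fixed point. Write $Y_S$ for the $m$ columns of $Y$ corresponding to $S$.

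**Lemma 5.1.** *There is a bilinear map $\mathcal R=(\mathcal R_{j,S})$ on $\mathcal X_0\times\mathcal Y_0$, of rank at most $8\mathcal C+n^{\omega+o(1)}$, such that*
$$\mathcal R_{j,S}(X,Y)=XD_jY_S+\Psi_S''[c^S_{X\delta_j},c^S_Y]\qquad\text{whenever } c^S_X=0. \tag{10}$$

*Proof.* The kernel conditions give $H_X=H_Y=0$. Also,
$$H_{XY}=H\big(J_1X\tilde VYJ_2^\top+J_2Y^\top\tilde VX^\top J_1^\top\big)H,$$
and $H_{XY\delta_j}$ is the same expression with $D_j$ in place of $\tilde V$. Applying the chain rule (2) to matrix inversion yields
$$F_{XY\delta_j}=-XD_jY+\Lambda_j(X\tilde VY)$$
for some linear map $\Lambda_j$. Define
$$\mathcal R_{j,S}=\Lambda_j(X\tilde VY)_S-\Psi_S'[c^S_{XY\delta_j}]-\Psi_S''[c^S_{XY},c^S_{\delta_j}].$$
Now apply (2) to (9). When $c^S_X=0$, its last two terms vanish, and we obtain (10).

We apply Lemma 4.2 to the computation before the queries. All the forms $c^S_{XY}$ and $c^S_{XY\delta_j}$ lie in the span of $2\mathcal C+k\cdot6\mathcal C/k$ products. The single matrix product $X\tilde VY$ needs another $n^{\omega+o(1)}$. ∎

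### 5.4 Removing the error terms

For a set $I$ of at most $p$ blocks, define
$$\mathcal X(I)=\{X\in\mathcal X_0: c^S_X=0\text{ for all }S\in I\},$$
$$\mathcal Y(I)=\{Y\in\mathcal Y_0: c^S_Y=0\text{ and }Y_S=0\text{ for all }S\in I\}.$$
By (7), $\mathcal Y(I)$ has deficiency at most $1/128+2/256=1/64$ in $\mathbb R^{L\times N}$.

For $S\in I$, let $\mathcal Y_S\subseteq\mathbb R^{L\times m}$ be the image of $\mathcal Y(I\setminus\{S\})$ under $Y\mapsto Y_S$. Call $S$ *good* if $\mathcal Y_S$ has deficiency at most $1/16$.

**Lemma 5.2.** *Some set $I$ of $p$ blocks contains at least $p/2$ good blocks.*

*Proof.* A subspace of $\mathbb R^{L\times N}$ is contained in the direct sum of its $g$ block projections. If it has deficiency at most $1/64$, the deficiencies of those projections therefore sum to at most $g/64$.

Choose $I$ uniformly, and then choose $S$ uniformly in $I$. Conditional on $I\setminus\{S\}$, the block $S$ is uniform among at least $g/2$ blocks. So the expected deficiency of $\mathcal Y_S$ is at most $1/32$. By Markov's inequality, $S$ is good with probability at least $1/2$. ∎

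*Proof of Theorem 2.3.* Fix $I$ as in Lemma 5.2. Restrict $X$ to $\mathcal X(I)$, keep only the outputs indexed by blocks of $I$, and substitute
$$Y=\sum_{S\in I}Y^S,\qquad Y^S\in\mathcal Y(I\setminus\{S\}).$$
By (10), $\mathcal R_{j,S'}(X,Y^S)=0$ for distinct $S,S'\in I$. The resulting tensor is therefore a sum of the $p$ tensors $\mathcal R_S=(\mathcal R_{j,S}(X,Y^S))_{j\le k}$, which share only $X$. Lemma A.2 gives
$$5p\odot\mathcal R\ \trianglerighteq\ \bigoplus_{S\in I}\mathcal R_S\otimes\langle1,1,p\rangle .$$

In summand $S$, restrict $X$ further to
$$\mathcal X_S=\{X\in\mathcal X(I):c^S_{X\delta_j}=0\text{ for all }j\le k\}.$$
Its deficiency is at most $1/128+(p+k)q/(NL)\le1/64$. On this subspace the error term in (10) vanishes. Hence $\mathcal R_S$ restricts to the map $(X,Y')\mapsto(XD_jY')_{j\le k}$ on $\mathcal X_S\times\mathcal Y_S$.

This is $k\odot\langle N,r,m\rangle$ on a pair of subspaces. For good $S$, Lemma A.3 shows that
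$$\mathcal R_S\trianglerighteq\lceil k/2\rceil\odot\big\langle \lceil N/2\rceil,\lceil r/2\rceil,\lceil m/2\rceil\big\rangle.$$
There are at least $p/2$ good blocks, so Fact 3.1 gives
$$5p\,\underline R(\mathcal R)\ge\frac{pk}4\Big(\frac{Nrmp}8\Big)^{\omega/3}.$$

Combining this with Lemma 5.1 and (7), we get
$$8\mathcal C+n^{\omega+o(1)}\ge n^{\omega+\kappa-(\kappa+\gamma)\omega/3-o(1)}.$$
By (6), the exponent on the right exceeds $\omega$ by a constant. So (8) forces $k\lceil2\sqrt n\rceil U\ge n^\omega$ for large $n$, and $U=\Omega(n^{\omega-1/2-\kappa})$. Finally, let $\kappa$ decrease to $\gamma\omega/(3-\omega)$. ∎

## 6 Matching Upper Bounds

### 6.1 The data structure

We use the representation of [CLS21]. Store a vector $v$, initially $w^{(0)}$, and the matrix $M=A^\top(AVA^\top)^{-1}A$. If $v$ changes on a set $S$ by an invertible diagonal matrix $E$, the Woodbury identity replaces $M$ by
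$$M-M_S(E^{-1}+M_{S,S})^{-1}M_S^\top. \tag{11}$$
For $|S|=O(n^b)$, this takes time $n^{\omega(b)+o(1)}$.

The *error* of coordinate $i$ is $|\ln w_i-\ln v_i|$. To *refresh* it is to set $v_i=w_i$. It is *pending* if its error exceeds $\epsilon_{\rm mp}/2$. We return $\tilde v_i=w_i$ for pending coordinates and $\tilde v_i=v_i$ otherwise. Before returning, each update applies the following rule.

**Threshold rule.** If more than $n^a$ coordinates are pending, refresh all of them.

Thus $\tilde v$ and $v$ differ in at most $n^a$ places. Output evaluates (11) for these places and rescales. Query applies the same expression to a vector, from right to left. This gives the Output and Query times of Theorem 2.4.

### 6.2 General noise

*Proof of the upper bound in Theorem 2.2.* Use the threshold rule alone. Over $T$ steps, let $\mu_i$ be the sum of the absolute conditional means of $\Delta_i$, and let $\nu_i$ be the sum of its conditional variances. Then $\|\mu\|_2,\|\nu\|_2\le T$.

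Before each refresh of $i$, the value $\ln w_i$ has moved by more than $\epsilon_{\rm mp}/2$ since the previous refresh or the start. Either its drift or its martingale part has moved by at least $\epsilon_{\rm mp}/4$. Refresh times are stopping times, so the squares of the martingale increments between them have expected sum at most $\mathbf E[\nu_i]$. The expected total number of refreshes is therefore
$$O\big(\mathbf E[\|\mu\|_1+\|\nu\|_1]\big)=O(T\sqrt n).$$

A batch of $s$ refreshes costs $\lceil s/n^{a'}\rceil n^{\omega(a')+o(1)}$. Each batch has more than $n^a$ refreshes, and there is at most one batch per step. So the expected number of batches is $O(Tn^{1/2-a'})$, and the expected total cost is $Tn^{\omega(a')-a'+1/2+o(1)}$. ∎

### 6.3 Small increments

Fix $0<\lambda<\min\{a/6,\eta/3\}$, and put
$$K=\lceil1/\lambda\rceil,\qquad\theta=\frac{\epsilon_{\rm mp}}{2(K+1)},\qquad\zeta=\frac{\lambda\theta}{20}.$$
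Call coordinate $i$ *active* in a time window if two values of $\ln w_i$ in the window differ by more than $\theta$.

**Lemma 6.1.** *Under the hypothesis of Theorem 2.4, a fixed window of $\tau$ steps has $O(\tau^2n^{2\lambda})$ active coordinates, except with probability $O(n^{-4})$.*

*Proof.* Define $\mu$ and $\nu$ as above for this window. Since $\|\mu\|_2,\|\nu\|_2\le\tau$, only $O(\tau^2n^{2\lambda})$ coordinates have $\mu_i>\theta/2$ or $\nu_i>n^{-\lambda}$. For any other active coordinate, the martingale part, started at zero, reaches absolute value $\theta/4$.

We use Freedman's inequality [Fre75]. If a martingale starts at zero and has increments bounded by $\zeta$, the probability that it reaches $x>0$ while its accumulated conditional variance is at most $y$ is at most $(ey/(x\zeta))^{x/\zeta}$. For $x=\theta/4$ and $y=n^{-\lambda}$, this is $O(n^{-5})$. A union bound over coordinates and signs finishes the proof. ∎

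*Proof of Theorem 2.4.* Choose powers of two $\tau_0<\dots<\tau_K$ with
$$\tau_0=\Theta(n^{a/2-2\lambda}),\qquad\tau_K=\Theta(\sqrt n),\qquad\tau_{j+1}\le n^\lambda\tau_j.$$
At time $t$, let $j$ be the largest index such that $\tau_j$ divides $t$, if there is one. Refresh every coordinate with error above $(K-j)\theta$, and call this a level $j$ refresh. Then apply the threshold rule. After every multiple of $\tau_j$, all errors are at most $(K-j)\theta$.

Consider a coordinate refreshed at level $j<K$. Its error was at most $(K-j-1)\theta$ at the last multiple of $\tau_{j+1}$, and it was zero after any refresh since then. So the coordinate is active in the current window of length $\tau_{j+1}$.

Write $\tau_j=\Theta(n^{b/2-2\lambda})$ with $b\ge a$. Outside the exceptional event of Lemma 6.1, a level $j$ refresh has $O(n^{\min\{b,1\}})$ coordinates. Its cost per step is at most
$$n^{\omega(\min\{b,1\})-b/2+2\lambda+o(1)}\le n^{u(a)+2\lambda+o(1)},$$
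where we used the convexity of $\omega(b)-b/2$ on $[a,1]$. Level $K$ costs $n^{\omega-1/2+o(1)}$ per step.

A pending coordinate has error above $(K+1)\theta$, so it is active in the current window of length $\tau_0$. Outside the exceptional event, there are $O(n^{a-2\lambda})$ such coordinates, and the threshold rule does nothing.

A step never costs more than $O(n^3)$, so the exceptional events contribute $O(1)$ expected time per step. Since $2\lambda<\eta$, the theorem follows. ∎

Stable sequences have no noise. Theorem 2.4 therefore also gives the upper bound in Theorem 2.1.

## A Appendix

**Lemma A.1.** *Let $C\in\mathbb R^{k\times k}$ satisfy $C_{ij}\in[4k,16k]$ for $j\le i$ and $|C_{ij}|\le2$ for $j>i$. Then $\operatorname{rank}C\ge k/\log_2(8k)$.*

*Proof.* Write $C/(8k)=C_0+E$, where $C_0$ is the lower triangular part, including the diagonal. Then $\det C_0\ge2^{-k}$, $\|C_0\|\le2k$ and $\|E\|\le1/4$. If $C$ has rank $\rho$, at most $\rho$ singular values of $C_0$ exceed $1/4$. Hence $2^{-k}\le(2k)^\rho4^{-(k-\rho)}$, which gives $(8k)^\rho\ge2^k$. ∎

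The next lemma and its proof are due to [Ope26]. We include the argument for completeness.

**Lemma A.2 (Separation).** *Let $\mathcal T=\sum_{e=1}^p\mathcal T_e(x,y^e,z^e)$ be a trilinear form whose summands share only the variables $x$. Then*
$$5p\odot\mathcal T\ \trianglerighteq\ \sum_{e=1}^p\sum_{u=1}^p\mathcal T_e(x_e,y^e_u,z^e_u),$$
*where the $x_e$, $y^e_u$ and $z^e_u$ are independent groups of variables.*

*Proof.* Let $\xi$ be a primitive root of unity of order $5p$. In copy $s$ of $\mathcal T$, substitute
$$x=\sum_{f=1}^p\xi^{2sf}\varepsilon^{f^2}x_f,\qquad y^e=\sum_{u=1}^p\xi^{s(u-2e)}\varepsilon^{eu-e^2}y^e_u,\qquad z^e=\frac1{5p}\sum_{v=1}^p\xi^{-sv}\varepsilon^{-ev}z^e_v .$$
Summing over $s$ retains the terms for which $5p$ divides $2(f-e)+u-v$. This integer has absolute value below $5p$, so it must be zero. The power of $\varepsilon$ in a surviving term is then
$$f^2+e(u-v)-e^2=(f-e)^2.$$
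As $\varepsilon\to0$, exactly the terms with $f=e$ and $u=v$ remain. ∎

**Lemma A.3.** *Restrict the two inputs of $k\odot\langle n_1,n_2,n_3\rangle$ to subspaces $\mathcal X$ and $\mathcal Y$ of deficiency at most $1/16$. The resulting tensor $\mathcal T$ satisfies*
$$\mathcal T\trianglerighteq\lceil k/2\rceil\odot\big\langle\lceil n_1/2\rceil,\lceil n_2/2\rceil,\lceil n_3/2\rceil\big\rangle .$$

*Proof.* Work over $\mathbb C$, and write the inputs as $(X_j)_{j\le k}$ and $(Y_j)_{j\le k}$. Consider the action
$$X_j\mapsto E_jX_jD_j^{-1},\qquad Y_j\mapsto D_jY_jF_j^{-1},$$
where $E_j,F_j$ are invertible upper triangular and $D_j$ is invertible diagonal. It changes the outputs by invertible linear maps. So every pair of subspaces in the orbit of $(\mathcal X,\mathcal Y)$ gives a tensor isomorphic to $\mathcal T$.

Borel's theorem states that a connected solvable algebraic group acting on a nonempty projective variety has a fixed point [Bor91, Theorem 10.4]. Apply it to the closure of this orbit in a product of Grassmannians, and call the fixed point $(\mathcal X',\mathcal Y')$. The Zariski and Euclidean closures of an orbit agree. Choosing convergent bases therefore shows that $\mathcal T\trianglerighteq\mathcal T'$, where $\mathcal T'$ is the restriction to $\mathcal X'\times\mathcal Y'$.

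On each input space, the diagonal subgroup acts on the matrix units with distinct characters. So $\mathcal X'$ and $\mathcal Y'$ are spanned by matrix units. By triangular invariance, the units of $\mathcal X'$ in each column form an initial segment, and the units of $\mathcal Y'$ in each row form a final segment.

Call an inner index $(j,l)$ *bad* if column $l$ of $X_j$ has fewer than $n_1/2$ units or row $l$ of $Y_j$ has fewer than $n_3/2$. The deficiency bounds show that at most a $1/8+1/8$ fraction of the inner indices are bad. Hence, for at least half of the $j$, at least half of the $l$ are not bad.

Keep $\lceil k/2\rceil$ such $j$ and, for each, $\lceil n_2/2\rceil$ such $l$. Keep also the first $\lceil n_1/2\rceil$ rows of $X_j$ and the last $\lceil n_3/2\rceil$ columns of $Y_j$. Setting all other variables to zero gives the required direct sum. ∎
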